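# The Minimum Miss Probability of Spatially Correlated Caching: Dense Poisson Networks with Small Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far spatial correlation can reduce the cache miss probability of a device-to-device (D2D) network. The devices form a Poisson point process, each stores at most $N$ of $M$ files, and a receiver reaches the devices in a disc that contains $\mu$ of them on average. A receiver with $k$ devices in range sees at most $kN$ files, which gives a known counting bound. Let $L=\lceil M/N\rceil$. For $L\le\varepsilon\mu$, where $\varepsilon$ is a small absolute constant, we construct a local placement whose miss probability is within a factor $1+O(L/\mu)$ of this bound for every request distribution. This order is optimal: for Zipf requests with a fixed exponent, a fixed $N$ dividing $M$, and $2\le L\le\mu/2$, every stationary placement loses a factor $1+\Omega(L/\mu)$. For a fixed library with $M>N$ and $\mu\to\infty$, Matérn hard-core placement misses $e^{\Omega(\mu/\ln\mu)}$ times more often than the optimum, whatever its exclusion radii. The construction also shows that the constant $c_k$ in the sentry selection theorem of Balister, Bollobás, Sarkar and Walters can be taken to be $O(k)$.

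## I. Introduction

In a D2D caching network, a request is served locally when some device within radio range stores the requested file. Any other request is a *miss* and falls back on the cellular network. Neighboring devices serve largely the same receivers, so it pays to coordinate what they store. Malak, Al-Shalash and Andrews [1] did this in a Poisson network through *hard-core placement* (HCP), which keeps the copies of each file a prescribed distance apart. They also asked how small a dependent placement can make the miss probability [1, Sect. II-B].

We answer this question, over all stationary placements, when the network is dense and the library is small compared with the mean storage in range. In this regime a good placement misses only near rare holes in the network. The task is to fill the caches around each hole so that almost no storage is wasted, wherever in the hole the receiver stands.

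### A. Related Work and Motivation

Błaszczyszyn and Giovanidis [2] found the best independent placement, called geographic content placement (GCP). HCP [1] and its soft-core successors [3], [4] introduce repulsion between copies and are evaluated against GCP. On the converse side, Giovanidis and Avranas [5, Eq. (4)] observed that a receiver covered by $k$ caches can at best find the $kN$ most popular files. This *counting bound* is the performance of a planner who knows where the receiver is. We know of no earlier result showing that the miss probability of a stationary placement can approach it in ratio at high density.

The closest mathematical work concerns splitting a multiple covering by discs into single coverings. Pach and Pálvölgyi [6] showed that, for every $k$, some $k$-fold covering by unit discs cannot be split even in two. Random coverings behave better. Balister, Bollobás, Sarkar and Walters [7] considered a disc containing $n$ Poisson sensors on average. They proved that the probability that it is $k$-covered, while the sensors cannot be split into $k$ coverings, is at most $c_k/\ln n$, and that this order is best possible for fixed $k\ge2$.

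We use two ideas from [7]. Thinly covered regions are small and isolated, so they can be treated separately. Also, the relevant obstructions consist of $k-2$ common discs and an unsplittable double covering by nearly flat arcs. Caching needs more than the theorem of [7] provides: the number of classes grows with the density, and the placement must be efficient inside regions that are *not* $k$-covered.

### B. Contributions and a High-Level Summary

Let $\mu$ be the mean number of devices in range, and let $L=\lceil M/N\rceil$ be the number of caches needed to hold the library.

**A placement that meets the counting bound.** For $L\le\varepsilon\mu$, *hole-repair placement* (HRP) is within a factor $1+O(L/\mu)$ of the counting bound (Theorem 1). The guarantee holds for each file separately, so HRP needs only the ranking of the files. It respects the cache size at every device.

**A matching converse.** For Zipf requests with a fixed exponent, a fixed $N$ dividing $M$, and $2\le L\le\mu/2$, a relative gap of order $L/\mu$ is unavoidable (Theorem 2). In this setting the counting bound is asymptotically tight if and only if $L=o(\mu)$.

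**Comparisons and random coverings.** For a fixed library, the minimum miss probability has order $\mu^{L-1}e^{-\mu}$ as $\mu\to\infty$. Neither GCP nor HCP comes within a polynomial factor of it (Proposition 2). We also bound the failure probability in [7] by $Ck/\ln n$, uniformly in $k$ (Theorem 3).

Our constants are not optimized, and $\varepsilon$ is very small. The results identify the limit at high density. They give no useful guarantee for HRP at low density.

## II. System Model and Problem Formulation

We use the Boolean model of [1], with lengths scaled so that the communication radius is 1. The devices form a Poisson point process $\Phi$ of intensity $\lambda$ on $\mathbb R^2$. Let $B(x,r)$ be the closed disc of radius $r$ about $x$. A receiver at $x$ *sees* the devices in $B(x,1)$ and their contents. Put

$$\mu=\lambda\pi,\qquad K(x)=\Phi(B(x,1)),\qquad K=K(0),\qquad a_k=\mathbb P(K=k)=e^{-\mu}\frac{\mu^k}{k!},$$

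and $a_{-1}=0$.

There are $M>N$ files of equal size. Requests are independent of the network and have probabilities $p(1)\ge\dots\ge p(M)>0$. For Zipf requests with exponent $\gamma\ge0$, $p(m)$ is proportional to $m^{-\gamma}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Cache Miss Probability

**Definition 1.** A *placement* assigns at most $N$ files to each device, possibly at random, so that the resulting marked point process is stationary. Its miss probability is

$$P_{\sf Miss}=\sum_{m=1}^M p(m)\,\mathbb P(\text{the receiver at }0\text{ does not see file }m).$$

The infimum over all placements is $P^*_{\sf Miss}$.

A placement may use the positions of all devices. Stationarity says only that it favors no receiver location. The cache size is enforced at every device, as in the implementation of HCP in [1, Sect. IV-A]. The optimization problem in [1] relaxes it to an average.

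### B. The Counting Bound

Divide the library into $L=\lceil M/N\rceil$ *blocks*. Block $\ell$ consists of the files $m$ with $(\ell-1)N<m\le\ell N$, and $w_\ell$ is its total request probability.

**Proposition 1 (Counting bound [5]).** Every placement satisfies

$$P_{\sf Miss}\ge P_{\sf Count}:=\sum_{\ell=1}^L w_\ell\,\mathbb P(K<\ell).$$

*Proof.* A receiver at $x$ sees at most $NK(x)$ files, so

$$\Delta(x):=\sum_m p(m)\mathbf 1\{x\text{ does not see }m\}-\sum_{m>NK(x)}p(m)\ \ge\ 0. \tag{1}$$

Its expectation is $P_{\sf Miss}-P_{\sf Count}$. ∎

## III. Limits of Independent and Hard-Core Placement

Under independent placement, the cache contents are i.i.d. and independent of $\Phi$.

Under HCP, file $m$ has an exclusion radius $r_m$, and the devices draw i.i.d. uniform marks in $[0,1]$ for that file. A device is selected for file $m$ if its mark is the lowest within distance $r_m$. Files are processed in order of popularity, and a selected device stores the file unless its cache is full. The variants HCP-A and HCP-B of [1] differ in their choice of radii.

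**Proposition 2.** Every independent placement has $P_{\sf Miss}\ge p(M)e^{-\mu N/M}$. If $\mu$ exceeds an absolute constant, then HCP with any exclusion radii has

$$P_{\sf Miss}\ge p(M)\exp\left(-\mu+\frac{c\mu}{\ln\mu}\right).$$

*Proof.* See Appendix B. ∎

With large radii, a chain of decreasing marks can remove a file from the whole communication disc. With small radii, the scattered devices inside a hole do not interact, and they all store the same $N$ files.

## IV. Hole-Repair Placement Design

We attach positive integer *labels* to devices. A device with label $\ell\le L$ stores block $\ell$. Every other device stores block 1. The aim is that a receiver with $k$ devices in range should see the labels $1,\dots,\min(k,L)$.

### A. The Construction

The construction uses small absolute constants $\kappa,\delta,\varepsilon$, fixed in Appendix A. Assume $\mu\ge1/\varepsilon$ and put $L_0=\lfloor\varepsilon\mu\rfloor$.

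Tile the plane by square *cells* of side $\delta$, and take a square *grid* of spacing $1/\mu$. Shift the two independently and uniformly at random. Every location is within distance $1/\mu$ of a grid point. All choices below are resolved by fixed translation-invariant rules, such as lexicographic order, so the labeling is stationary.

**Step 1: Label the rich cells.** A cell is *rich* if it contains at least $L_0$ devices. In each rich cell, give the labels $1,\dots,L_0$ to distinct devices.

**Step 2: Find the holes.** For a grid point $z$, let $K^-(z)=\Phi(B(z,1-1/\mu))$. Call $z$ *low* if $K^-(z)\le\kappa\mu$. Order the grid points by increasing $K^-$, breaking ties lexicographically. A *center* is a low grid point that precedes all other grid points within distance 5.

Distinct centers are more than 5 apart. If $z$ is a center, then

$$K(x)\ge K^-(z)\qquad\text{for all }x\in B(z,1/2), \tag{2}$$

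because $K(x)\ge K^-(y)$ for the grid point $y$ nearest to $x$.

**Step 3: Determine the scale of each hole.** The *scales* are the numbers $u=1,2,4,\dots,\bar u$, where $\bar u$ is the power of two in $(\mu/4,\mu/2]$. For a grid point $z$, write $A(r,r']=\{q:r<|q-z|\le r'\}$.

- The *ring* of scale $u$ is $A(1-2u/\mu,\ 1-u/\mu]$.
- The six *boxes* of scale $u$ are the parts of $A(1+u/(8\mu),\ 1+u/(4\mu)]$ in six fixed $60^\circ$ sectors about $z$.

The rings and boxes are pairwise disjoint and lie in $B(z,9/8)$. A scale $u$ is *deficient* if one of its boxes has fewer than $I_u+u/100$ devices, where $I_u$ is the number of devices in its ring. Let $v=v(z)$ be the least power of two exceeding all deficient scales, with $v=1$ if there are none. Call $z$ *regular* if $8v\le\bar u$.

**Step 4: Repair the holes.** At each regular center $z$, erase all labels in $B(z,9/8)$ and relabel as follows.

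1. The *deep* devices are those in $B(z,1-8v/\mu)$. If there are $h$ of them, label them $1,\dots,h$.
2. In each box of each scale $u\ge8v$, give each of the $I_u$ labels from the ring of scale $u$ to one device. At least $u/100$ devices remain in the box. Label them $h+1,h+2,\dots$ consecutively.
3. Let $Z$ be the set of devices in $A(1-8v/\mu,\ 1+v/\mu]$. Partition $Z$ into as many nonempty classes as possible, subject to the condition that every $x\in B(z,1/2)$ that sees a device of $Z$ sees every class. Let $g$ be the number of classes, and label the classes $h+1,\dots,h+g$.

These three regions are disjoint. The set $Z$ contains the devices in the boxes of scale $v$, and these boxes are nonempty because $v$ is not deficient. The partition with one class is always allowed, so $g\ge1$.

This defines HRP. The label of a device depends only on the two shifts and on the positions of the devices within distance 8.

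As a receiver moves away from $z$, it loses deep devices, and the boxes supply copies of their labels. The partition of $Z$ supplies label $h+1$ as soon as the receiver has more than $h$ devices in range.

### B. Miss Probability of HRP

The next three propositions hold for any fixed value of the two shifts. The first confines almost all misses to the repaired holes.

**Proposition 3 (Misses occur near regular centers).** For each grid point $y$ there is an event $\mathcal E(y)$, determined by $\Phi\cap B(y,9)$, with the following properties.

1. $\mathbb P(\mathcal E(y))\le e^{-(1+c_0)\mu}$, where $c_0=1/20000$.
2. If $\mathcal E(y)$ does not occur, then every $x\in B(y,1/\mu)$ either sees all of the labels $1,\dots,L_0$ or lies within distance $1/2$ of a regular center.

*Proof.* See Appendix C. ∎

For a grid point $z$ and an integer $\ell\ge1$, define

$$D_\ell(z)=\begin{cases}v^2(\ell-h)^2,&\text{if }z\text{ is a regular center with }h+g<\ell,\\ 0,&\text{otherwise.}\end{cases}$$

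This quantity controls the area in which the repair falls short of the counting bound.

**Proposition 4 (Accuracy of a repair).** Let $z$ be a regular center and let $x\in B(z,1/2)$. If $x$ does not see one of the labels $1,\dots,\min(K(x),\ell)$, then $D_\ell(z)>0$ and

$$|x-z|\le\frac{200\sqrt{D_\ell(z)}}{\mu}.$$

*Proof.* See Appendix D. ∎

**Proposition 5 (Mean cost of a repair).** For $1\le\ell\le\varepsilon\mu$ and every grid point $z$,

$$\mathbb E D_\ell(z)\le Ca_{\ell-2}.$$

*Proof.* See Appendix E. ∎

Proposition 5 is the main estimate. Shrinking the disc of deep devices by $8v/\mu$ makes a hole up to $e^{16v}$ times more likely, and the rarity of a deficient box does not offset this. The proof uses (2) to show that a well-populated $Z$ almost always splits into $\Omega(v)$ classes. Each additional class saves a factor of order $\ell/\mu$.

**Theorem 1 (Hole-repair placement).** There are absolute constants $\varepsilon,C>0$ such that HRP satisfies

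$$\mathbb P\big(0\text{ does not see one of the labels }1,\dots,\min(K,\ell)\big)\le C\,\frac{\ell}{\mu}\,a_{\ell-1} \tag{3}$$

for all integers $1\le\ell\le\varepsilon\mu$. Consequently, if $L\le\varepsilon\mu$, then for every request distribution

$$P_{\sf Count}\le P^*_{\sf Miss}\le P_{\sf Miss,HRP}\le\left(1+\frac{CL}{\mu}\right)P_{\sf Count}. \tag{4}$$

*Proof.* See Appendix F. ∎

### C. A Converse for All Placements

The gap in (4) cannot be removed in general. Three nearby receivers may each have exactly $L$ devices in range while no assignment of files serves all three completely.

**Theorem 2 (The unavoidable gap).** Suppose that $N$ divides $M$ and $2\le L\le\mu$. Then

$$P^*_{\sf Miss}\ge P_{\sf Count}+3\cdot10^{-7}\,Np(M)\,a_{L-2}. \tag{5}$$

If, in addition, $L\le\mu/2$ and the requests are Zipf with exponent $\gamma$, then

$$P^*_{\sf Miss}\ge\left(1+c_{\gamma,N}\frac L\mu\right)P_{\sf Count}, \tag{6}$$

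where $c_{\gamma,N}>0$ depends only on $\gamma$ and $N$.

*Proof.* See Appendix G. ∎

Combining (4) and (6) gives the order of the gap.

**Corollary 1.** Fix $N$ and a Zipf exponent $\gamma$, and let $M=NL$. Uniformly for $2\le L\le\varepsilon\mu$,

$$\frac{P^*_{\sf Miss}}{P_{\sf Count}}=1+\Theta\!\left(\frac L\mu\right).$$

If $\mu\to\infty$ with $2\le L\le\mu/2$, the ratio tends to 1 if and only if $L=o(\mu)$.

## V. Comparison with Earlier Placement and Covering Results

**Fixed libraries.** Fix $M>N$ and the request distribution, and let $\mu\to\infty$. By Theorem 1,

$$P^*_{\sf Miss}=\big(1+O(1/\mu)\big)\,w_L\,\frac{\mu^{L-1}}{(L-1)!}\,e^{-\mu}.$$

By Proposition 2, GCP exceeds this by a factor $e^{\Omega(\mu)}$, and HCP by a factor $e^{\Omega(\mu/\ln\mu)}$. This holds even if the radii are optimized separately for each $\mu$.

**Example 1.** The running example of [1] has $M=2$, $N=1$ and $p=(2/3,1/3)$. For large $\mu$, the miss probabilities compare as follows.

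| Placement or bound | Miss probability |
|---|---|
| GCP | $\frac{2\sqrt2}{3}e^{-\mu/2}$ |
| HCP, any radii | at least $\frac13e^{-\mu+c\mu/\ln\mu}$ |
| HRP, and the optimum | $(\mu/3+O(1))e^{-\mu}$ |
| Counting bound | $(\mu/3+1)e^{-\mu}$ |

The counting bound holds at every density. At $\mu=0.5,\ 0.75,\ 1$ it limits the hit probability to about $0.2924,\ 0.4095,\ 0.5095$. The corresponding values $0.3140,\ 0.4407,\ 0.5438$ in [1, Table II] were computed under the averaged constraint. They cannot be attained when every device holds one file.

**Coded storage.** Suppose one file is cut into $k$ parts and each device stores one part or one coded packet. Altman, Avrachenkov and Goseling [8, Theorem 5] obtain miss probability $\mathbb P(K<k)$ with coding, and $1-(1-e^{-\mu/k})^k$ with independent uncoded storage. If devices with label $j$ store part $j$, then (3) gives at most $(1+Ck/\mu)\mathbb P(K<k)$ for $k\le\varepsilon\mu$. Hence, for $k=o(\mu)$, spatial coordination asymptotically matches coding.

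**Sentry selection.** A set $S$ is *$k$-covered* if $K(x)\ge k$ for all $x\in S$. It is *$k$-partitionable* if the devices can be divided into $k$ classes so that every $x\in S$ sees every class. The next theorem makes the bound of [7] uniform in $k$.

**Theorem 3 (Splitting random coverings).** There is an absolute constant $C$ such that, for every $\mu>0$, every $k\ge1$ and every disc $S$ containing $n\ge2$ devices on average,

$$\mathbb P(S\text{ is }k\text{-covered but not }k\text{-partitionable})\le\frac{Ck}{\max(\mu,\ln n)}.$$

In particular, this probability tends to zero whenever $k=o(\ln n)$.

*Proof.* See Appendix H. ∎

## VI. Conclusions

We determined the minimum miss probability of the Poisson D2D model up to a factor $1+O(L/\mu)$ for $L\le\varepsilon\mu$. The analysis suggests two design principles for this regime.

**Coordination should follow the holes.** A simple cell-by-cell rule serves the well-populated areas. The few devices inside a hole must store different blocks even when they are far apart, and the devices at its edge must complement them. One exclusion radius per file does not achieve this.

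**Ranking information is enough.** When $L=o(\mu)$, one labeling is asymptotically optimal for all request distributions with the same ranking.

It remains open to find the largest $L/\mu$ for which the optimum stays within a constant factor of the counting bound. We have also not determined the order of the gap when $N$ does not divide $M$, or the optimum at moderate density.

## Appendix

### A. Constants and Standard Estimates

Let $X$ be Poisson with mean $\nu$. Markov's inequality applied to $t^X$ gives

$$\mathbb P(X\le k)\le t^{-k}e^{\nu(t-1)}\quad(0<t\le1),\qquad \mathbb P(X\ge k)\le t^{-k}e^{\nu(t-1)}\quad(t\ge1). \tag{7}$$

The mean number of devices in a box of scale $u$ is

$$\frac\mu6\left[\Big(1+\frac u{4\mu}\Big)^2-\Big(1+\frac u{8\mu}\Big)^2\right]\ge\frac u{24}.$$

Taking $t=1/e$ in (7), we get

$$\mathbb P(\text{some box of scale }u\text{ has fewer than }u/50\text{ devices})\le6e^{-u/200}. \tag{8}$$

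We use the net theorem of Haussler and Welzl [9] in the following form. For every $\tau\in(0,1)$ there is an integer $\sigma(\tau)$ such that every nonempty finite set $X\subset\mathbb R^2$ has a subset of at most $\sigma(\tau)$ points that meets every closed disc containing at least $\tau|X|$ points of $X$. Such a subset is a *$\tau$-net*.

Choose the constants in this order.

1. Choose $\kappa\in(0,1)$ with $\kappa(1+\ln(1/\kappa))\le1/12800$. Put $\delta=e^{-6/\kappa}/6$.
2. Choose $\beta\in(0,1)$ with $\beta(16+\ln(1/\beta))\le1/800$. Put $\sigma=\sigma(\beta/100)$ and $\theta=\beta/(2(\sigma+6))$.
3. Choose $0<\varepsilon\le\kappa\delta^2/(2\pi)$ with $(2\varepsilon)^{\theta/2}\le e^{-17}$, small enough that the last inequality of (10) below holds for $\mu\ge1/\varepsilon$.

In particular, $\kappa<1/3200$, $\beta<1/200$ and $1/\mu\le\varepsilon\le\delta\le1/200$ whenever $\mu\ge1/\varepsilon$.

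### B. Proof of Proposition 2

Under independent placement, some file is stored with probability at most $N/M$ at each device. By Poisson thinning, it is missed with probability at least $e^{-\mu N/M}$.

For HCP, put $n=\lfloor\sqrt{\mu/(4\ln\mu)}\rfloor$ and $s=2/n$. For large $\mu$ we have $\lambda s^2\ge e$, $3s<1/2$ and $4(n+1)\le\mu$. Tile $[-1-s,1]\times[-1,1]$ by squares of side $s$, in columns numbered $0,\dots,n$ from left to right.

*Case 1: $r_m\ge3s$ for some $m\le N$.* Divide $[0,1/4]$ into $n+1$ equal intervals, numbered $0,\dots,n$ in increasing order. Consider the event that, for every $i$, each square of column $i$ contains exactly one device whose mark for file $m$ is at most $1/4$, and that this mark lies in interval $i$.

On this event, every device in columns $1,\dots,n$ has a device with a lower mark in its own square or in the square to its left. Their distance is less than $3s$, so no device in $B(0,1)$ is selected for file $m$. The event has probability

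$$e^{-\lambda(4+2s)/4}\left(\frac{\lambda s^2}{4(n+1)}\right)^{n(n+1)}\ge e^{-0.4\mu}\mu^{-2n^2}\ge e^{-0.9\mu}.$$

*Case 2: $r_m<3s$ for all $m\le N$.* Choose $b\ge cn^2$ of the squares inside $B(0,1/2)$, at mutual distances greater than $3s$. With probability $e^{-\mu}(\lambda s^2)^b\ge e^{-\mu+cn^2}$, each contains exactly one device and $B(0,1)$ contains no other device. These devices have no neighbor within $3s$. They all store files $1,\dots,N$, so file $M$ is missed.

In both cases, some file is missed with probability at least $e^{-\mu+c\mu/\ln\mu}$. ∎

### C. Proof of Proposition 3

For distinct grid points $y,z$, let $Q(y,z)$ be the disc of radius $1/20$ about $y+0.9(y-z)/|y-z|$. It lies in $B(x,1)$ for every $x\in B(y,1/\mu)$. If $|y-z|\ge0.4$, it is disjoint from $B(z,9/8)$.

Let $\mathcal E(y)$ be the union of three events:

- $\mathcal E_1$: the annulus $B(y,1)\setminus B(y,1-3\delta)$ has more than $\kappa\mu/2$ devices.
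- $\mathcal E_2$: some low grid point within distance 7 of $y$ is not regular.
- $\mathcal E_3$: for some low grid point $z$ with $0.4\le|y-z|\le7$, the disc $Q(y,z)$ contains no rich cell.

All three are determined by $\Phi\cap B(y,9)$.

Suppose a disc of radius $r\in(2\delta,1]$ contains no rich cell. The concentric disc of radius $r-2\delta$ is covered by at most $\pi/\delta^2$ cells, each lying in the larger disc. The number of devices in the smaller disc is therefore at most

$$\pi\varepsilon\mu/\delta^2\le\kappa\mu/2. \tag{9}$$

*Property 1.* The annulus in $\mathcal E_1$ has mean count at most $6\delta\mu$. By (7) with $t=e^{6/\kappa}$, we have $\mathbb P(\mathcal E_1)\le e^{-2\mu}$.

The mean of $K^-(z)$ is at least $\mu-2$. By (7) with $t=\kappa$,

$$\mathbb P(z\text{ is low})\le e^{2-\mu+\mu/12800}.$$

If $z$ is low and not regular, then one of the four scales $u\ge\bar u/8>\mu/32$ is deficient. Its ring has at most $\kappa\mu\le u/100$ devices, so one of its boxes has fewer than $u/50$. The existence of such a box is independent of $K^-(z)$, and by (8) it has probability at most $24e^{-\mu/6400}$.

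If $Q(y,z)$ contains no rich cell, then by (9) the concentric disc of radius $1/25$ has at most $\kappa\mu/2$ devices. Its mean count is $\mu/625$. By (7) with $t=1/e$, this has probability at most $e^{-\mu/6400}$. It is independent of $K^-(z)$ when $|y-z|\ge0.4$.

There are at most $C\mu^2$ choices of $z$, so

$$\mathbb P(\mathcal E(y))\le e^{-2\mu}+C\mu^2e^{-(1+1/12800)\mu}\le e^{-(1+c_0)\mu}. \tag{10}$$

*Property 2.* Suppose that $\mathcal E(y)$ does not occur, and let $x\in B(y,1/\mu)$. There are three cases.

First, a center may lie within distance $1/2$ of $x$. It is regular because $\mathcal E_2$ does not occur, and we are done.

Second, a center $z$ may satisfy $1/2<|x-z|\le17/8$. Since centers are more than 5 apart, no repair at another center touches $B(x,1)$. Since $\mathcal E_3$ does not occur, $Q(y,z)$ contains a rich cell. This cell lies in $B(x,1)\setminus B(z,9/8)$ and keeps its labels, so $x$ sees $1,\dots,L_0$.

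Third, there may be no center within distance $17/8$ of $x$. Then no repair touches $B(x,1)$, and it suffices to show that this disc contains a rich cell. Suppose it does not. Since $B(y,1-3\delta)\subset B(x,1-2\delta)$, the bound (9) and the failure of $\mathcal E_1$ show that $y$ is low.

Let $z$ be the first grid point of $B(y,7)$ in the order of Step 2. It is also low. If $|z-y|\le2$, then $z$ is a center within distance $17/8$ of $x$, which is excluded. Otherwise $\mathcal E_3$ occurs, because $Q(y,z)\subset B(x,1)$ contains no rich cell. This is also excluded, so $B(x,1)$ contains a rich cell. ∎

### D. Proof of Proposition 4

Put $d=|x-z|$. We first show the following for every scale $u$:

$$\text{if }u/\mu\le d\le1/2,\text{ then }B(x,1)\text{ contains a whole box of scale }u. \tag{11}$$

Take the box in the sector containing $x$. A point $q$ of this box has $|q-z|=1+t$ with $0<t\le d/4$. The angle between $q-z$ and $x-z$ is at most $60^\circ$. Hence

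$$|q-x|^2\le(1+t)^2-(1+t)d+d^2\le1-\frac d2+\frac{13d^2}{16}<1,$$

where we used that the middle expression increases with $t$. This proves (11).

*The receiver sees the labels $1,\dots,h$.* A deep device in $B(z,1-2\bar u/\mu)$ is in range because $2\bar u/\mu>1/2$. Any other deep device lies in the ring of some scale $u\ge8v$. If $d\le u/\mu$, the device itself is in range. Otherwise (11) puts a copy of its label in range.

*If $K(x)>h$, the receiver sees the labels $h+1,\dots,h+g$.* It suffices to show that $x$ sees a device of $Z$. If $d\le v/\mu$, then $B(x,1)\subset B(z,1+v/\mu)$. Every device in range is then deep or in $Z$, and only $h$ are deep. If $d>v/\mu$, apply (11) to the nonempty boxes of scale $v$.

Now suppose that $x$ does not see a label $j\le\min(K(x),\ell)$. The first claim gives $j>h$, so $K(x)>h$. The second then gives $h+g<j\le\ell$, and hence $D_\ell(z)>0$.

Let $u$ be the least power of two with $u\ge\max(8v,100(\ell-h))$. Then $u\le200v(\ell-h)$. If $u\le\bar u$, every box of scale $u$ carries the labels $h+1,\dots,\ell$, so (11) forces $d<u/\mu$. If $u>\bar u$, then $d\le1/2<u/\mu$. In either case $d\le200\sqrt{D_\ell(z)}/\mu$. ∎

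### E. Proof of Proposition 5

Since $g\ge1$, we have $D_1(z)=0$. Let $\ell\ge2$, and fix a scale $u$ with $8u\le\bar u$. We bound the contribution to $\mathbb ED_\ell(z)$ of the event $\mathcal F_u=\{D_\ell(z)>0,\ v=u\}$.

Define three counts in deterministic regions:

$$H=\Phi\big(B(z,1-8u/\mu)\big),\quad J=\Phi\big(A(1-8u/\mu,\,1-1/\mu]\big),\quad W=\Phi\big(A(1-8u/\mu,\,1+u/\mu]\big).$$

On $\mathcal F_u$ we have $h=H\le\ell-2$, $|Z|=W$ and $K^-(z)=H+J$.

Put $b_u=\mu-\mathbb EH$, so that $0\le b_u\le16u$. Then $\mathbb P(H=k)\le e^{b_u}a_k$. Also $a_{\ell-2-i}\le\varepsilon^ia_{\ell-2}$ for $0\le i\le\ell-2$, because $\ell\le\varepsilon\mu$. Since $\sum_{i\ge0}(i+2)^22^{-i}=22$, every integer $i_0\ge0$ satisfies

$$\mathbb E\big[(\ell-H)^2\,\mathbf 1\{H\le\ell-2-i_0\}\big]\le22\,e^{b_u}(2\varepsilon)^{i_0}a_{\ell-2}. \tag{12}$$

In particular, $u=1$ contributes at most $22e^{16}a_{\ell-2}$. For $u\ge2$, three cases cover $\mathcal F_u$.

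*Case 1: $W>50u$.* We have $\mathbb EW\le19u$. By (7) with $t=e$, $\mathbb P(W>50u)\le e^{-17u}$. Since $W$ and $H$ are independent, (12) bounds the contribution by

$$22u^2e^{-u}a_{\ell-2}.$$

*Case 2: $J<\beta u$.* We have $b_u-2\le\mathbb EJ\le16u$. By (7) with $t=\beta$ and the choice of $\beta$,

$$\mathbb P(J<\beta u)\le e^{2-b_u+u/800}.$$

On $\mathcal F_u$, the scale $u/2$ is deficient, and its ring lies in the region counted by $J$. One of its boxes therefore has fewer than $\beta u+u/200\le u/100$ devices. By (8), the probability that some box of scale $u/2$ has fewer than $u/100$ devices is at most $6e^{-u/400}$.

This last event, $J$ and $H$ depend on disjoint regions. We multiply the two probability bounds by (12). The factors $e^{b_u}$ and $e^{-b_u}$ cancel, and the contribution is at most

$$132e^2u^2e^{-u/800}a_{\ell-2}.$$

*Case 3: $W\le50u$ and $J\ge\beta u$.* We claim that $g\ge\lfloor\theta u\rfloor$.

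Every $x\in B(z,u/\mu)$ sees only deep devices and devices of $Z$. By (2) it sees at least $H+J$ devices, so at least $\beta u$ of them belong to $Z$.

Build $\lfloor\theta u\rfloor$ disjoint classes in $Z$, one after another. Each consists of a $(\beta/100)$-net of the devices of $Z$ not yet used, together with one unused device from each box of scale $u$. A class has at most $\sigma+6$ devices. Before any class is built, fewer than $\theta u(\sigma+6)=\beta u/2$ devices have thus been used. This has two consequences.

- Each box of scale $u=v$ began with at least $u/100>\beta u/2$ devices, so it still has an unused one.
- Every $x\in B(z,u/\mu)$ sees at least $\beta u/2\ge(\beta/100)W$ unused devices, so it sees a device of the net.

By (11), every other $x\in B(z,1/2)$ sees one of the six devices taken from the boxes. Each class is therefore seen from all of $B(z,1/2)$. If at least one class was built, add the leftover devices to it to obtain an allowed partition. This proves the claim.

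Since $H+g<\ell$, we may apply (12) with $i_0=\max(0,\lfloor\theta u\rfloor-1)$. If $u\ge4/\theta$, then $i_0\ge\theta u/2$, and the contribution is at most

$$22u^2e^{16u}(2\varepsilon)^{\theta u/2}a_{\ell-2}\le22u^2e^{-u}a_{\ell-2}.$$

The scales $u<4/\theta$ together contribute at most $Ca_{\ell-2}$, by (12) with $i_0=0$.

The bounds in all three cases are summable over $u$, which proves the proposition. ∎

### F. Proof of Theorem 1

Let $y$ be the grid point nearest to the origin. By Propositions 3 and 4, the event in (3) implies that $\mathcal E(y)$ occurs, or that some grid point $z$ satisfies

$$D_\ell(z)>0\quad\text{and}\quad|z|\le200\sqrt{D_\ell(z)}/\mu.$$

Given the shifts, the law of $D_\ell(z)$ depends on neither the shifts nor $z$. Let $D$ have this law. The randomly shifted grid has intensity $\mu^2$, so the expected number of such grid points is

$$\mu^2\int_{\mathbb R^2}\mathbb P\big(D>0,\ |x|\le200\sqrt D/\mu\big)\,dx=200^2\pi\,\mathbb ED.$$

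By Propositions 3 and 5, the probability in (3) is at most

$$Ca_{\ell-2}+e^{-(1+c_0)\mu}\le C\frac{\ell}{\mu}a_{\ell-1}. \tag{13}$$

Here we used $a_{\ell-2}=(\ell-1)a_{\ell-1}/\mu$, $a_0\le a_{\ell-1}$ and $e^{-c_0\mu}\le1/(c_0\mu)$.

A file in block $\ell$ is missed only if $K<\ell$ or the event in (3) occurs. Its miss probability is therefore at most $(1+C\ell/\mu)\mathbb P(K<\ell)$. Averaging over requests and using Proposition 1 gives (4). ∎

### G. Proof of Theorem 2

Put $t=1/\mu\le1/2$. Let $x_1,x_2,x_3$ lie at distance $t$ from the origin, at mutual angles of $120^\circ$. Let $T_i$ be the set of points $q$ with $1-t/2<|q|\le1$ whose direction is within $15^\circ$ of $-x_i$. For $q\in T_i$ and $j\ne i$, the angle between $q$ and $x_j$ is at most $75^\circ$. Hence

$$|q-x_i|\ge|q|+t\cos15^\circ>1,\qquad |q-x_j|^2\le|q|^2-\frac{|q|t}2+t^2\le1.$$

So $x_j$ sees a device in $T_i$ exactly when $j\ne i$. The mean count of $T_i$ is $(1-t/4)/12\ge1/14$.

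Let $\mathcal T$ be the event that $B(0,1-t)$ contains exactly $L-2$ devices, each $T_i$ contains exactly one, and the rest of $B(0,1+t)$ is empty. Then

$$\mathbb P(\mathcal T)\ge e^{-\mu(1+t)^2}\frac{(\mu(1-t)^2)^{L-2}}{(L-2)!}\,14^{-3}\ge\frac{a_{L-2}}{16\cdot14^3e^3}\ge10^{-6}a_{L-2}.$$

We used $\mu(1+t)^2\le\mu+3$ and $(1-t)^{2(L-2)}\ge(1-1/\mu)^{2\mu}\ge1/16$.

Consider any placement on the event $\mathcal T$. At least $2N$ files are absent from the $L-2$ inner devices. If such a file is stored at $j$ of the three outer devices, then at least $2-j$ of the three receivers miss it. The outer devices have $3N$ slots in total. So at least $2\cdot2N-3N=N$ receiver–file pairs are misses.

On $\mathcal T$, each $K(x_i)$ equals $L$, and the second sum in (1) vanishes. Thus $\sum_i\Delta(x_i)\ge Np(M)$. Since $\Delta\ge0$ always, stationarity gives

$$3(P_{\sf Miss}-P_{\sf Count})=\sum_{i=1}^3\mathbb E\Delta(x_i)\ge Np(M)\,\mathbb P(\mathcal T).$$

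This proves (5).

For (6), write $\ell=L-i$ with $0\le i<L$. Since $L\le\mu/2$, we have $\mathbb P(K<\ell)\le2^{1-i}a_{L-1}$. Every file in block $\ell$ has rank at least $\ell$, and $L/\ell\le1+i$. Therefore

$$w_\ell\le Np(\ell)=Np(M)(NL/\ell)^\gamma\le Np(M)N^\gamma(1+i)^\gamma,$$

and so

$$P_{\sf Count}\le Np(M)\,a_{L-1}\cdot2N^\gamma\sum_{i\ge0}(1+i)^\gamma2^{-i}.$$

Now (6) follows from (5) and $a_{L-2}/a_{L-1}=(L-1)/\mu\ge L/(2\mu)$. ∎

### H. Proof of Theorem 3

Let $\rho$ be the radius of $S$, so that $n=\mu\rho^2$. We first prove the bound $Ck/\mu$. It is trivial for $k>\varepsilon\mu$ once $C\ge1/\varepsilon$, so assume $k\le\varepsilon\mu$.

*The probability that a unit square is not $k$-covered.* Let $Y$ be the area of the set of points $x$ in the square with $K(x)=k-1$. Then $\mathbb EY=a_{k-1}$.

For $d=|x-x'|\le\sqrt2$, let $\alpha$ be the fraction of $B(x,1)$ lying outside $B(x',1)$. Each chord parallel to $x-x'$ and within distance $1/\sqrt2$ of $x$ contributes length $d$ to this set. Hence $\alpha\ge\sqrt2\,d/\pi\ge0.4d$.

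Condition on $K(x)=k-1$, and move the receiver from $x$ to $x'$. The number $X_-$ of devices lost is binomial with parameters $(k-1,\alpha)$. The number $X_+$ gained is an independent Poisson variable with mean $\mu\alpha$. Since $k\le\mu/4$,

$$\mathbb P(X_+\le X_-)\le\mathbb E\,2^{X_--X_+}=(1+\alpha)^{k-1}e^{-\mu\alpha/2}\le e^{-\mu d/10}.$$

Integrating over $x$ and $x'$ gives $\mathbb EY^2\le200\pi a_{k-1}/\mu^2$. By the Cauchy–Schwarz inequality, the square fails to be $k$-covered with probability at least

$$\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge q:=\frac{\mu^2a_{k-1}}{200\pi}.$$

In particular, $q\le1$.

*Splitting the covering.* Fix the shifts. For each grid point $y$, let $\mathcal G(y)=\mathcal E(y)\cup\{D_k(y)>0\}$. This event is determined by $\Phi\cap B(y,9)$. Since $D_k(y)$ is an integer, Propositions 3 and 5 and (13) give $\mathbb P(\mathcal G(y))\le C(k/\mu)a_{k-1}$.

Suppose that $S$ is $k$-covered and that no $\mathcal G(y)$ occurs with $y$ within distance 1 of $S$. By Propositions 3 and 4, every point of $S$ sees the labels $1,\dots,k$, so $S$ is $k$-partitionable.

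There are at most $C\mu^2(1+\rho^2)$ such grid points $y$. For each of them, $S$ contains at least $c\rho^2-C$ unit squares that are more than 2 apart and more than 10 from $y$. The events that these squares are $k$-covered, together with $\mathcal G(y)$, are mutually independent. The probability in the theorem is therefore at most

$$\sum_y\mathbb P\big(\mathcal G(y),\ S\text{ is }k\text{-covered}\big)\le C\frac k\mu\,q(1+\rho^2)\,e^{-q(c\rho^2-C)}\le C\frac k\mu.$$

The last step uses $q\le1$ and the boundedness of $te^{-ct}$ for $t\ge0$. This proves the theorem when $\mu\ge\frac12\ln n$.

Finally, suppose $\mu<\frac12\ln n$. A maximal subset of $S$ with mutual distances greater than 2 has at least $\rho^2/4\ge n/(2\ln n)$ points. These points are uncovered independently, each with probability $e^{-\mu}\ge n^{-1/2}$. So $S$ is covered with probability at most $\exp(-\sqrt n/(2\ln n))\le C/\ln n$. ∎

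## References

[1] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," *IEEE Trans. Wireless Commun.*, vol. 17, no. 1, pp. 56–70, 2018. arXiv:1609.00419.

[2] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015, pp. 3358–3363.

[3] D. Malak, M. Médard, and E. M. Yeh, "Spatial soft-core caching," arXiv:1901.11102, 2019.

[4] D. Malak, M. Médard, and J. G. Andrews, "Spatial concentration of caching in wireless heterogeneous networks," arXiv:2006.11283, 2020.

[5] A. Giovanidis and A. Avranas, "Spatial multi-LRU caching for wireless networks with coverage overlaps," arXiv:1602.07623, 2016.

[6] J. Pach and D. Pálvölgyi, "Unsplittable coverings in the plane," arXiv:1310.6900, 2013.

[7] P. Balister, B. Bollobás, A. Sarkar, and M. Walters, "Sentry selection in wireless networks," *Adv. Appl. Probab.*, vol. 42, no. 1, pp. 1–25, 2010.

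[8] E. Altman, K. Avrachenkov, and J. Goseling, "Coding for caches in the plane," arXiv:1309.0604, 2013.

[9] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, pp. 127–151, 1987.
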